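\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill$\blacksquare$\par\medskip}

\title{AdaGAN Revisited: A Pointwise Proof of Optimal Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdaGAN algorithm of Tolstikhin et al.\ \cite{adagan} rests on a theorem that identifies the best component to add to a mixture model, for all $f$-divergences at once.
We give a short, self-contained proof of this theorem.
It comes from one observation: at every point, the optimal mixture density lies between any competing mixture density and a fixed multiple of the data density.
After a linear change of $f$, which leaves the divergence unchanged, the optimal mixture therefore has the smaller integrand everywhere.
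The proof needs neither differentiability nor absolute continuity, and it corrects a null-set condition in the last clause of the original statement.
The same observation proves the companion theorem of \cite{adagan} and extends both results to every criterion that satisfies the data processing inequality.
\end{abstract}

\section{Introduction}

Suppose a corpus contains three languages in equal shares, so that a typical batch of thirty sentences splits as $(10,10,10)$, while our generative model produces $(24,6,0)$.
We decide to let a second model write half of the output.
The old model now contributes $(12,3,0)$, and we are free to place the other fifteen sentences.
A sensible choice is to raise the two neglected languages to a common level, which gives $(12,9,9)$.
Why is this the best choice?

Comparing with the target language by language does not settle the matter: the rival $(12,8,10)$ is worse on the second language but better on the third.
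So let us measure from the level $9$ instead of the level $10$.
Our choice is now exact on the last two languages, and on the first it overshoots by no more than every rival must.
It wins or ties everywhere.
Moreover, since all candidates have the same total, an $f$-divergence lets us move the reference level for free.

This is all that is needed to prove the optimality assertion of the main theorem of Tolstikhin, Gelly, Bousquet, Simon-Gabriel and Sch\"olkopf \cite[Theorem 1]{adagan}.\footnote{Numbered references to \cite{adagan} follow the arXiv version.}

\subsection{Optimality via Pointwise Comparison}

Let $P_d$ be the data distribution, $P_g$ the current model, and $\beta$ the weight of a new component $Q$.
The theorem says that $D_f((1-\beta)P_g+\beta Q\,\|\,P_d)$ is smallest when the mixture has density
\[
\max\bigl(\lambda^* dP_d,\ (1-\beta)dP_g\bigr),
\]
where $\lambda^*$ makes the total mass equal to one.
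Every mixture has density at least $(1-\beta)dP_g$, so this maximum lies between $\lambda^*dP_d$ and the density of any competitor.

It is customary, and done in \cite{adagan}, to normalize $f$ so that its minimum is at $1$.
We put the minimum at $\lambda^*$.
Moving a density ratio towards $\lambda^*$ then cannot increase $f$, and optimality follows.

\subsection{Related Work}

The proof in \cite{adagan} has two parts.
Lemma 5 there studies the normalizing equation by computing a right derivative and using convexity.
Lemma 6 takes a tangent to $f$ at the optimal density ratio of each point, compares its slope with $f'(\lambda^*)$, and regroups the terms into one of mean zero and one that is nonnegative.
It is applied to ratios with respect to $P_d$ that are taken to have mean one, so mass singular to $P_d$ is not treated.
The companion result, Theorem 2 of \cite{adagan}, is proved separately through three more lemmas.

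The problem has older roots in robust statistics.
The available mixtures form a contamination neighborhood of $P_g$ in the sense of Huber \cite{huber}, and Huber and Strassen \cite{hs} connected least favorable distributions with the simultaneous minimization of divergences.
Fau{\ss} and Zoubir \cite{fz} treat the more general problem in which two densities vary within bands.
They optimize $\int\min(p_0,\eta p_1)$ for every threshold $\eta$, and then pass from this family to all $f$-divergences.

Clipped densities that are optimal for every $f$ have since appeared in private sampling (Park, Asoodeh and Lee \cite[Proposition 3.4]{pal}).
On finite alphabets, Berta, Cheng and Tomamichel \cite[Lemma 9]{bct} prove a result of this kind for a constant cap using subgradients, and Tran-Thien and Nock \cite{tn} obtain one for speculative decoding from the Karush--Kuhn--Tucker conditions.
The latter also describe their total variation optima as distributions lying coordinatewise between two given ones.

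Compared with the first-order arguments, ours has no point-dependent tangents and no comparison of slopes.
Compared with the threshold argument, it needs no representation of $f$ by elementary convex functions.
Its ingredients are classical.
In particular, the linear term that we subtract is a Lagrange multiplier for the total mass, used as in Everett's sufficiency principle \cite{everett}, and it corresponds to the mean-zero term in \cite{adagan}.
Our contribution is the reduction to the order relation \eqref{eq:between} below, the short treatment of $\lambda^*$, and the explicit kernel of Section \ref{sec:resampling}.
We have not seen Lemma \ref{le:between} stated, although so elementary a fact may be folklore.

\bigskip
Section \ref{sec:theory} contains the complete proof of the main theorem, followed by the companion theorem and the convergence guarantees.
Section \ref{sec:resampling}, which is not needed for these results, explains why $f$ plays no role in the answer.
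Proofs of the secondary results are in Appendix \ref{app:proofs}.

\section{Minimizing $f$-divergence Point by Point}
\label{sec:theory}

\subsection{Preliminaries and notations}

\paragraph{Densities}
All distributions live on one arbitrary measurable space.
We write $dP$ or $p$ for the density of $P$ with respect to a measure $\mu$ that dominates the distributions being compared, for instance their sum.
Integrals and the phrase ``almost everywhere'' (a.e.) refer to $\mu$, and nothing depends on its choice.

\paragraph{$f$-Divergences}
Throughout, $f:(0,\infty)\to\mathbb{R}$ is any convex function with $f(1)=0$.
The function $f^\circ(u):=uf(1/u)$ has the same properties.
Both are extended to $0$ by their limits, which may be $+\infty$; thus $f^\circ(0)=\lim_{u\to\infty}f(u)/u$.
With the convention $0\cdot\infty=0$,
\begin{equation}\label{eq:def}
D_f(S\,\|\,P):=\int_{\{p>0\}}p\,f(s/p)\;+\;f^\circ(0)\int_{\{p=0\}}s .
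\end{equation}
Directly from the definition, $D_f(S\,\|\,P)=D_{f^\circ}(P\,\|\,S)$.
Also, replacing $f(u)$ by $f(u)-c(u-1)$ does not change $D_f$, since it subtracts $c\int(s-p)=0$.

\subsection{A Comparison Lemma}

The word ``between'' will always include the endpoints, which may come in either order.

\begin{lemma}\label{le:between}
Let $P,S,T$ be distributions and let $\lambda>0$. Suppose that, almost everywhere,
\begin{equation}\label{eq:between}
t(x)\ \text{ lies between }\ \lambda p(x)\ \text{ and }\ s(x).
\end{equation}
Then $D_f(T\,\|\,P)\le D_f(S\,\|\,P)$ for every $f$.
\end{lemma}
\begin{proof}
Subtract $c(u-1)$ from $f$, where $c$ is the slope of a supporting line at $\lambda$.
The new $f$ is convex and smallest at $\lambda$, so it is nonincreasing on $[0,\lambda]$, nondecreasing on $[\lambda,\infty)$, and has $f^\circ(0)\ge0$.
By \eqref{eq:between}, we have $f(t/p)\le f(s/p)$ where $p>0$, and $t\le s$ where $p=0$.
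Insert these inequalities into \eqref{eq:def}.
\end{proof}

\subsection{Optimal Components}

We can now prove Theorem 1 of \cite{adagan}, without its assumption that $f$ is differentiable.

\begin{theorem}\label{th:main}
Let $P_d,P_g$ be any distributions and let $\beta\in(0,1]$.
Exactly one real number $\lambda^*$ makes
\[
dQ^*_\beta:=\frac1\beta\bigl(\lambda^*dP_d-(1-\beta)dP_g\bigr)_+
\]
a probability density, and the following hold.
\begin{enumerate}[(i)]
\item For every $f$, the distribution $Q^*_\beta$ minimizes $D_f((1-\beta)P_g+\beta Q\,\|\,P_d)$ over all distributions $Q$.
\item $\beta\le\lambda^*\le\min(1,\beta/\delta)$, where $\delta:=P_d(dP_g=0)$ and $\beta/0:=\infty$.
\item $\lambda^*=1$ $\iff$ $(1-\beta)dP_g\le dP_d$ a.e.\ $\iff$ $\beta\,dQ^*_\beta=dP_d-(1-\beta)dP_g$ a.e.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $p:=dP_d$, $a:=(1-\beta)dP_g$ and $g(\lambda):=\int(\lambda p-a)_+$.
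The function $g$ is $1$-Lipschitz and vanishes for $\lambda\le0$.
For $\lambda>0$, its integrand is at least $\lambda p-a$, at most $\lambda p$, and equal to $\lambda p$ where $dP_g=0$. Hence
\[
\max(\lambda-1+\beta,\ \lambda\delta)\le g(\lambda)\le\lambda .
\]
In particular $g(1)\ge\beta$, so $g(\lambda)=\beta$ has a solution $\lambda^*>0$, and the display gives (ii).
The solution is unique, because in the equivalent equation $\int(p-a/\lambda)_+=\beta/\lambda$ the left side is nondecreasing in $\lambda>0$ and the right side is strictly decreasing.

The mixture formed with any $Q$ has density $s\ge a$, and the one formed with $Q^*_\beta$ has density $t=\max(\lambda^*p,a)$.
At each point, either $t=\lambda^*p$ or $\lambda^*p<t=a\le s$.
So Lemma \ref{le:between} gives (i).

Finally, $g(1)-\beta=\int(p-a)_+-\int(p-a)=\int(a-p)_+$.
Thus $\lambda^*=1$ exactly when $a\le p$ a.e., and in that case $\beta\,dQ^*_\beta=p-a$.
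Conversely, this identity forces $p-a\ge0$. This proves (iii).
\end{proof}

\begin{remark}\label{rem:null}
In \cite{adagan} the middle condition of (iii) is written as $P_d((1-\beta)dP_g>dP_d)=0$.
This is the same as ours when $P_g\ll P_d$ or $\beta=1$.
In all remaining cases (iii) shows that $\lambda^*<1$, and the condition as written there is not sufficient.
For example, if $P_d$ and $P_g$ are distinct point masses and $\beta<1$, it holds although $\lambda^*=\beta$.
Statement (iii) is the form that is valid for all pairs.
\end{remark}

\begin{remark}
If $f$ is strictly convex and the minimum is finite, then $Q^*_\beta$ is the only minimizer.
Indeed, the monotonicity in the proof of Lemma \ref{le:between} is then strict, so equality forces $s=t$ a.e.\ on $\{p>0\}$.
Elsewhere $t\le s$, and the total masses agree, so $S=T$.
For general $f$ there can be other minimizers: the two candidates in the introduction tie in total variation.
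\end{remark}

Theorem 2 of \cite{adagan} removes a component from the data instead of adding one to the model.
The floor on the density becomes a ceiling, and Lemma \ref{le:between} applies unchanged.
We omit $\beta=1$, where the objective is undefined.

\begin{theorem}\label{th:second}
Let $\beta\in(0,1)$ and suppose $P_d(dP_g=0)<\beta$.
Exactly one real number $\lambda^\dagger$ makes
\[
dQ^\dagger_\beta:=\frac1\beta\bigl(dP_d-\lambda^\dagger(1-\beta)dP_g\bigr)_+
\]
a probability density, and $\lambda^\dagger\ge1$.
For every $f$, the distribution $Q^\dagger_\beta$ minimizes
$D_f\bigl(P_g\,\big\|\,\frac{P_d-\beta Q}{1-\beta}\bigr)$
over all distributions $Q$ with $\beta\,dQ\le dP_d$.
\end{theorem}
\begin{proof}
The argument is in Appendix \ref{app:second}.
\end{proof}

\subsection{Convergence of Exact and Approximate Updates}

For completeness we also derive the convergence guarantees that \cite{adagan} draws from these theorems.
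For exact updates, both the rate and the stopping criterion follow from the fact that several steps collapse into one.

\begin{corollary}\label{cor:exact}
Fix $\beta\in(0,1)$. Start from a model $P_1$ and apply the update of Theorem \ref{th:main} $n\ge1$ times.
The resulting model $P^{n+1}_{model}$ equals the result of a single update of $P_1$ with weight $1-(1-\beta)^n$.
Consequently,
\[
D_f(P^{n+1}_{model}\,\|\,P_d)\le(1-\beta)^nD_f(P_1\,\|\,P_d),
\]
and $P^{n+1}_{model}=P_d$ if and only if $(1-\beta)^ndP_1\le dP_d$ a.e.
\end{corollary}

The next statement and its deduction from the two theorems are those of \cite[Corollaries 2 and 3]{adagan}.

\begin{corollary}\label{cor:approx}
Let $\beta\in(0,1)$, $\gamma\in[0,1]$ and $\Delta:=D_f(P_g\,\|\,P_d)<\infty$.
For a distribution $Q$, write $\Delta_Q:=D_f((1-\beta)P_g+\beta Q\,\|\,P_d)$.
\begin{enumerate}[(i)]
\item If $P_d(dP_g=0)<\beta$ and $D_f(Q\,\|\,Q^\dagger_\beta)\le\gamma\Delta$, then $\Delta_Q\le(1-\beta+\beta\gamma)\Delta$.
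\item If $\sqrt{D_f}$ satisfies the triangle inequality and $D_f(Q\,\|\,Q^*_\beta)\le\gamma\Delta$, then $\Delta_Q\le(\sqrt{\beta\gamma}+\sqrt{1-\beta})^2\Delta$.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix \ref{app:cor}.

\section{Resampling}
\label{sec:resampling}

Tolstikhin et al.\ remark that it is surprising for the optimal component not to depend on $f$.
Relation \eqref{eq:between} gives a concrete reason: a sample from any competitor can be turned into a sample from the optimal mixture by a rule that preserves the data distribution.
Blackwell's comparison of binary experiments \cite{blackwell} leads one to expect such a rule.
Here it can be written down, in the keep-or-redraw form familiar from maximal couplings.
We write $PK$ for the image of $P$ under a Markov kernel $K$.

\begin{lemma}\label{le:kernel}
Under the assumptions of Lemma \ref{le:between}, there is a Markov kernel $K$ with $PK=P$ and $SK=T$.
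\end{lemma}
\begin{proof}
Let $w:=(s-t)/(s-\lambda p)$ where \eqref{eq:between} holds and $s\ne\lambda p$, and let $w:=0$ elsewhere.
Then $0\le w\le1$ and $t=(1-w)s+\lambda wp$ a.e.
Integrating gives $\int ws=\lambda z$, where $z:=\int wp$.
If $z=0$, then $S=T$ and the identity kernel works.
Otherwise, let $K$ keep its input $x$ with probability $1-w(x)$, and replace it by a fresh draw from the density $wp/z$ with probability $w(x)$.
Then $PK$ has density $(1-w)p+z\cdot wp/z=p$, and $SK$ has density $(1-w)s+\lambda z\cdot wp/z=t$.
\end{proof}

\begin{corollary}
Theorems \ref{th:main} and \ref{th:second} remain true when $D_f$ is replaced by any function $D$ of two distributions such that $D(SK\,\|\,PK)\le D(S\,\|\,P)$ for all $S,P$ and all Markov kernels $K$.
\end{corollary}
\begin{proof}
Under \eqref{eq:between}, Lemma \ref{le:kernel} gives both $D(T\,\|\,P)\le D(S\,\|\,P)$ and $D(P\,\|\,T)\le D(P\,\|\,S)$.
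Use these inequalities in place of Lemma \ref{le:between}.
\end{proof}

\section{Conclusion}

The optimality of the AdaGAN reweighting comes from an ordering of three densities at each point.
Once $f$ has its minimum at the right level, this ordering compares the two divergences directly, including when they are infinite or the distributions are singular.
The argument uses the freedom to choose any distribution as the new component.
As in \cite{adagan}, how closely a restricted class of generators can approach that component is a separate question.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{th:second}}
\label{app:second}

The function $h(\lambda):=\int(dP_d-\lambda(1-\beta)dP_g)_+$ is continuous and convex, and $h(\lambda)\ge1-\lambda(1-\beta)$.
By dominated convergence it tends to $P_d(dP_g=0)<\beta$ as $\lambda\to\infty$.
Hence $h(\lambda)=\beta$ has a solution, and every solution is at least $1$.
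There is only one, since a convex function equal to $\beta$ at two points stays at least $\beta$ to their right.

For a feasible $Q$, the distribution $S:=(P_d-\beta Q)/(1-\beta)$ has density $s\le dP_d/(1-\beta)$.
The choice $Q^\dagger_\beta$ is feasible, and the corresponding distribution $T$ has density
\[
t=\min\bigl(\lambda^\dagger dP_g,\ dP_d/(1-\beta)\bigr).
\]
At each point, either $t=\lambda^\dagger dP_g$ or $s\le t<\lambda^\dagger dP_g$.
Lemma \ref{le:between}, applied to $f^\circ$ and $P=P_g$, gives $D_f(P_g\,\|\,T)\le D_f(P_g\,\|\,S)$.
\hfill$\blacksquare$

\subsection{Proofs of Corollaries \ref{cor:exact} and \ref{cor:approx}}
\label{app:cor}

Here, and only here, we use the standard fact that $D_f$ is jointly convex in its two arguments.

\paragraph{Exact updates}
Let $\lambda_n$ be the normalizing constant of the $n$-th update, which sends a density $m$ to $\max(\lambda_n dP_d,(1-\beta)m)$.
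By induction,
\[
dP^{n+1}_{model}=\max\bigl(c_n\,dP_d,\ (1-\beta)^ndP_1\bigr),
\qquad c_0:=0,\quad c_n:=\max(\lambda_n,(1-\beta)c_{n-1}).
\]
This density has mass one, so by uniqueness $c_n$ is the constant $\lambda^*$ for the model $P_1$ and the weight $1-(1-\beta)^n$.
The rate follows from Theorem \ref{th:main}(i) with the competitor $Q=P_d$, together with convexity.
The criterion for reaching $P_d$ is Theorem \ref{th:main}(iii).
\hfill$\blacksquare$

\paragraph{Approximate updates}
For (i), write $P_d=(1-\beta)T+\beta Q^\dagger_\beta$.
Theorem \ref{th:second} with the competitor $P_d$ gives $D_f(P_g\,\|\,T)\le\Delta$.
By joint convexity,
\[
\Delta_Q\le(1-\beta)D_f(P_g\,\|\,T)+\beta D_f(Q\,\|\,Q^\dagger_\beta)\le(1-\beta+\beta\gamma)\Delta .
\]
For (ii), let $M:=(1-\beta)P_g+\beta Q^*_\beta$.
Joint convexity gives $D_f((1-\beta)P_g+\beta Q\,\|\,M)\le\beta\gamma\Delta$, and Corollary \ref{cor:exact} with $n=1$ gives $D_f(M\,\|\,P_d)\le(1-\beta)\Delta$.
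The triangle inequality for $\sqrt{D_f}$ finishes the proof.
\hfill$\blacksquare$

\end{document}
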